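# On the Limits of Credible-Set Planning under Markov Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader–follower stochastic game, a Markov leader randomises according to the current state and stage. Dibangoye, Le Marre, Sankur and Schwarzentruber plan for such a leader over filtered credible sets, and they prove deterministic memoryless commitment NP-hard. This paper determines the complexity of randomised Markov commitment against a follower who best responds exactly and breaks ties in the leader's favour.

Over an infinite discounted horizon, telling value 1 from value 0 is undecidable. This holds even if the follower makes one binary choice, the leader has a choice in only one state, and no filtered credible set has more than two elements. For finite horizons given in unary, and for stationary policies, approximating the value is complete for the existential theory of the reals (∃ℝ). In these two cases, if no state's transition depends on both players, approximation is NP-complete but the exact problem remains ∃ℝ-complete. We also give a two-stage game with Markov value 1 in which every Markov policy with rational probabilities earns 0.

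## 1 Introduction

In a leader–follower general-sum stochastic game (LF-GSSG), one player announces a policy and the other optimises against it. Dibangoye et al. (2025) recast the leader's problem as a Markov decision process (MDP). Its states, called *credible sets*, hold one occupancy state for each way the follower might have played so far. Under Markov leader policies, a filter removes dominated and duplicate elements, and point-based value iteration (PBVI) runs on what remains. The motivation is that credible sets grow rapidly. We show that the problem remains hard even when they do not grow.

Optimal commitment takes polynomial time in normal-form games (Conitzer and Sandholm 2006) and is hard in several classes of stochastic games (Letchford et al. 2012). With memory and action recommendations, it can be approximated efficiently over a finite horizon if past play is observable (Gan et al. 2023). For discounted games on graphs, Filiot, Gentilini and Raskin (2020) solve gap problems and relate the exact problem to the open target discounted-sum problem. For stationary policies, Vorobeychik and Singh (2012) give a mixed-integer nonlinear program. The NP-hardness proof of Dibangoye et al. relies on determinism: with randomisation, its instances are constrained MDPs, which linear programming solves.

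The closest lower bounds we know concern other models. Parametric Markov chains (Junges et al. 2021) and games with imperfect recall (Gimbert, Paul and Srivathsan 2020) give ∃ℝ-hard problems. Discounted partially observable MDPs have an undecidable threshold problem (Madani, Hanks and Condon 2003). Those models can force different states to share a decision, whereas a Markov leader decides separately at every state and stage. Gerlach et al. (2025) compare several probabilities under one MDP policy, for unrestricted and for deterministic memoryless policies.

**Contributions.** We prove the following classification.

| Leader policies | Games | Approximate value | Exact value |
|---|---|---|---|
| Finite-horizon Markov, or stationary | switching control | NP-complete | ∃ℝ-complete |
| Finite-horizon Markov, or stationary | all | ∃ℝ-complete | ∃ℝ-complete |
| Infinite-horizon Markov | switching control, or all | Π⁰₁-complete | Π⁰₁-complete |

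Finite horizons are in unary, and Π⁰₁ is the class of complements of recursively enumerable sets. Every lower bound holds for a follower who moves only once. The undecidable instances become solvable in polynomial time if the leader may use history.

## 2 Background

**Definition 1.** An LF-GSSG has finite sets $S,A_L,A_F$ of states and actions, transition probabilities $p$, expected one-step rewards $r_L,r_F$ bounded in magnitude by $m$, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. All data are rational. Each player observes the states and their own actions.

We let the available actions depend on the state, which can be simulated by duplicating actions. A game has *switching control* if, at each state, the transition depends on at most one player's action. It is *turn-based* if, at each state, at most one player has a choice.

**Policies and values.** A *Markov* leader policy $\pi$ is a sequence of rules $\delta_t:S\to\Delta(A_L)$. It is *stationary* if all the rules coincide. Its value $v(\pi)$ is the largest leader return over the follower's best responses.

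Against such a policy, the follower faces an MDP on stage–state pairs. Restrict him to his optimal actions, then maximise the leader's return. This gives a deterministic Markov response that attains $v(\pi)$ and is optimal for him from every stage and state. Over an infinite horizon, it can be taken stationary if $\pi$ is.

We consider three regimes:

- *finite*: Markov policies, with a horizon $\ell$ given in unary;
- *stationary*: stationary policies, with an infinite horizon;
- *infinite*: Markov policies, with an infinite horizon.

In each, let $V=\max_\pi v(\pi)$. The maximum exists because returns are continuous in the product topology, and the pairs of a policy and a deterministic Markov best response form a compact set.

**Decision problems.** EXACT asks whether $V\ge\theta$. GAP asks the same under the promise that $V\ge\theta$ or $V\le\theta-\varepsilon$. The rationals $\theta$ and $\varepsilon>0$ are given in binary. The class ∃ℝ consists of the problems reducible in polynomial time to solvability of polynomial equations and inequalities over the reals. It contains NP.

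**Credible sets.** Fix the leader's first $t$ rules. Each follower policy induces an *occupancy state*, a distribution over joint histories. Together these form the credible set. The filter of Dibangoye et al. groups occupancy states by their marginal on the current state. Within each group, it keeps one representative of each Pareto-undominated pair of accumulated returns.

> *If filtering keeps every credible set small, can an optimal Markov commitment be computed, or at least approximated?*

## 3 Single-Move Games

**Definition 2.** A game is *single-move with $k$ options* if $s_0$ is never revisited, the follower has $k$ actions at $s_0$, and he has no choice elsewhere.

The accept-or-refuse games in the NP-hardness proof of Dibangoye et al. have this form. There, refusing ends the game. In our games the options lead into the same states, so one Markov policy must serve them all.

**Proposition 3.1.** *In a single-move game with $k$ options, every filtered credible set has at most $k$ elements. If the game is also turn-based, the optimal value over history-dependent leader policies is computable in polynomial time, for unary or infinite horizons.*

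*Proof.* Follower policies with the same first action have the same state marginal and accumulated returns. The filter keeps at most one of them.

For the second claim, the game is an MDP if $k=1$. Otherwise the leader has no choice at $s_0$, and she can use a separate policy for each state reached at stage 1. Describe each of these policies by its discounted state–action frequencies, which range over the usual flow polytope (Puterman 1994). Under each option, both returns are linear in the frequencies. For each option, one linear program maximises the leader's return subject to that option being a best response. ∎

**Signed transitions.** We encode signed coefficients as perturbations of a uniform distribution, a device due to Turakainen (1969). Let $U$ be uniform on a set $S'$ with a distinguished state $0$, and let $e_s$ denote a unit vector. For a vector $z$, put
$$\langle z\rangle=\sum_s z_s(e_s-e_0).$$
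If $\|z\|_1\le1/|S'|$, then $U+\langle z\rangle$ is a distribution. Under it, the expectation of a function $f$ exceeds its expectation under $U$ by $\sum_s z_s(f(s)-f(0))$.

## 4 Theoretical Results for Markov Commitment

With one option, a single-move game is an MDP. Two options already make the problem undecidable.

**Theorem 4.1** (Proof in Appendix A). *Fix any rational $\gamma\in(0,1)$. In the infinite regime, EXACT and GAP are Π⁰₁-complete. Hardness holds with $V\in\{0,1\}$, for turn-based single-move games with two options in which the leader has a choice in just one state, between two actions. The hard instances can be taken to differ only in the transition distribution of one option.*

*Proof sketch.* The leader is paid only if the follower accepts, so she maximises his gain from accepting rather than refusing. In our game she should reward him exactly at those stages when her state is more likely after acceptance. The positive part of this discounted difference in probabilities obeys a scalar recurrence
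$$X_t=\max\Big(0,\;c_t+\sum_jH_jX_{t-j}\Big),$$
and the follower's gain is determined by $\sum_tX_t$.

With suitably spaced delays, this one recurrence simulates a recurrent neural network, and hence a program. The difficulty is that every step of the simulation contributes to the sum, so the sum would normally depend on the whole computation. We make the program cancel each zero test's contribution in advance. The sum then equals a known rational if the program runs forever, and is smaller otherwise. ∎

The finite regime is decidable. One stage takes polynomial time (Conitzer and Sandholm 2006), but two stages already reach the full complexity.

**Theorem 4.2** (Proof in Appendix B). *In the finite and stationary regimes, EXACT and GAP are ∃ℝ-complete. Hardness holds with $V\in\{0,1\}$, for single-move games that end after two stages. The number of options grows with the instance.*

In those games, only the transition at $s_0$ depends on both players. Without such a state, approximation falls to NP.

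**Theorem 4.3** (Proof in Appendix C). *Consider switching-control games in the finite or stationary regime. For every rational $\varepsilon\in(0,1)$, some rational policy has value at least $V-\varepsilon$ and bit length polynomial in the input size and $\log(1/\varepsilon)$. GAP is NP-complete. Hardness holds with $V\in\{0,1\}$, for turn-based single-move games with two options and three stages.*

For approximation in this class, NP-hardness is therefore the strongest possible lower bound. The exact problem does not become easier.

**Theorem 4.4** (Proof in Appendix D). *In the finite and stationary regimes, EXACT is ∃ℝ-complete for turn-based single-move games that end after five stages. The number of options grows with the instance.*

## 5 Consequences for Point-Based Value Iteration

The framework of Dibangoye et al. truncates the horizon and then samples credible sets. Truncation approximates the returns of a fixed pair of policies. It has no effective counterpart for the optimal Markov value.

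**Corollary 5.1.** *No algorithm computes, from a game, a horizon $\ell$ whose optimal Markov value $V_\ell$ differs from the infinite-horizon Markov value by less than $1/2$. This holds even for games whose filtered credible sets have at most two elements.*

*Proof.* Testing $V_\ell\ge1/2$ is decidable by Theorem 4.2. It would decide the instances of Theorem 4.1. ∎

Sampling can fail in a very small game.

**Corollary 5.2.** *There is a two-stage single-move game with two leader actions and five options in which $V=1$, but every Markov policy with rational probabilities has value 0.*

*Proof.* Apply Lemma B.1 with $n=1$ to the four functions $\pm(p_1-q_1)$ and $\pm(2p_1q_1-1)$. The value is 1 at $p_1=q_1=1/\sqrt2$, and 0 elsewhere. ∎

Dibangoye et al. state an exploitability bound proportional to the covering radius of the sampled credible sets. Finite samples can make that radius arbitrarily small. By Corollary 5.2, the bound cannot hold for any implementation that returns Markov policies with rational probabilities, even when loss is measured against the best Markov policy.

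## 6 Conclusion

Keeping credible sets small does not make Markov commitment tractable. Two occupancy states and one leader decision state suffice for undecidability. In the finite and stationary regimes, a single jointly controlled state raises the complexity of approximation from NP-complete to ∃ℝ-complete.

These results concern exact best responses with leader-favourable ties, and they do not address followers who only optimise approximately. We also leave open whether finite-horizon EXACT is ∃ℝ-hard for single-move games with a bounded number of options.

## References

- Abrahamsen, M.; Adamaszek, A.; Miltzow, T. 2018. The art gallery problem is ∃ℝ-complete. *STOC*.
- Conitzer, V.; Sandholm, T. 2006. Computing the optimal strategy to commit to. *EC*.
- Conway, J. H. 1987. FRACTRAN: a simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*.
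- Dadashi, R.; et al. 2019. The value function polytope in reinforcement learning. *ICML*.
- Dibangoye, J. S.; Le Marre, T.; Sankur, O.; Schwarzentruber, F. 2025. On dynamic programming theory for leader–follower stochastic games. arXiv preprint.
- Filiot, E.; Gentilini, R.; Raskin, J.-F. 2020. The adversarial Stackelberg value in quantitative games. arXiv:2004.12918.
- Gan, J.; Majumdar, R.; Mandal, D.; Radanovic, G. 2023. Stochastic principal-agent problems: efficient computation and learning. arXiv:2306.03832.
- Gerlach, L.; Winkler, T.; Ábrahám, E.; Bonakdarpour, B.; Junges, S. 2025. Efficient probabilistic model checking for relational reachability. *CAV*.
- Gimbert, H.; Paul, S.; Srivathsan, B. 2020. A bridge between polynomial optimization and games with imperfect recall. *AAMAS*.
- Junges, S.; Katoen, J.-P.; Pérez, G. A.; Winkler, T. 2021. The complexity of reachability in parametric Markov decision processes. *JCSS*.
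- Letchford, J.; MacDermed, L.; Conitzer, V.; Parr, R.; Isbell, C. 2012. Computing optimal strategies to commit to in stochastic games. *AAAI*.
- Madani, O.; Hanks, S.; Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*.
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Siegelmann, H.; Sontag, E. 1995. On the computational power of neural nets. *JCSS*.
- Stelzer, F.; et al. 2021. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*.
- Turakainen, P. 1969. Generalized automata and stochastic languages. *Proc. AMS*.
- Vorobeychik, Y.; Singh, S. 2012. Computing Stackelberg equilibria in discounted stochastic games. *AAAI*.

## Appendix A: Proof of Theorem 4.1

Write $x^+=\max(x,0)$, applied coordinatewise to vectors.

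### A.1 From a recurrence to a game

Let $H_1,\dots,H_J$ be rational, and let $c_1,\dots,c_J\in[0,1]$ be rational. Set $c_t=0$ for $t>J$ and $X_t=0$ for $t\le0$. Define
$$X_t=\Big(c_t+\sum_{j=1}^JH_jX_{t-j}\Big)^+\qquad(t\ge1).\tag{1}$$

**Lemma A.1.** *Let $\lambda=1/(J+1)$, and suppose $\sum_j|H_j|\le(\gamma\lambda)^J$. For any rational $\theta$, one can construct a game of the form in Theorem 4.1 with $V=1$ if $\sum_tX_t\ge\theta$, and $V=0$ otherwise. Only one transition distribution, that of the option* accept, *depends on $c$.*

*Proof.* The states are $s_0$ and $0,1,\dots,J$. Let $U$ be uniform on $\{0,\dots,J\}$. Put
$$\eta=\frac{(\gamma\lambda)^J}{J},\qquad \hat H_j=\frac{H_j}{\gamma^j\lambda^{j-1}},\qquad \hat c_j=\frac{\eta c_j}{\gamma^j\lambda^{j-1}}.$$
Both $\hat H$ and $\hat c$ have $\ell_1$-norm at most $\lambda$, so the following transitions are valid.

| State | Action | Next state | Leader reward | Follower reward |
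|---|---|---|---|---|
| $s_0$ | follower accepts | $U+\langle\hat c\rangle$ | 1 | 0 |
| $s_0$ | follower refuses | $U$ | 0 | $\eta\theta$ |
| $1$ | leader pays | $U+\langle\hat H\rangle$ | 0 | 1 |
| $1$ | leader passes | $U$ | 0 | 0 |
| $j\ge2$ | no choice | $U+\lambda\langle e_{j-1}\rangle$ | 0 | 0 |
| $0$ | no choice | $U$ | 0 | 0 |

A Markov policy is a sequence $\xi_t\in[0,1]$ of probabilities of paying. Let $\nu_t$ be the state distribution at stage $t$ after acceptance, minus that after refusal. Its entries sum to zero, so the uniform parts of the transitions cancel. For $1\le j\le J$, with $\nu_t(J+1)=0$,
$$\nu_1(j)=\hat c_j,\qquad \nu_{t+1}(j)=\lambda\nu_t(j+1)+\xi_t\nu_t(1)\hat H_j.$$
Put $\mu_t=\gamma^t\nu_t(1)/\eta$ and $Y_t=\xi_t\mu_t$, with $Y_t=0$ for $t\le0$. Unrolling gives
$$\mu_t=c_t+\sum_jH_jY_{t-j}.$$
The follower's return from accepting exceeds his return from refusing by $\eta(\sum_tY_t-\theta)$. It therefore suffices to show that $\max_\xi\sum_tY_t=\sum_tX_t$.

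Paying exactly when $\mu_t>0$ gives $Y=X$, by induction on $t$.

Now take any $\xi$. Since $\sum_j|H_j|\le1/2$, the sequences $X,\mu,Y$ are absolutely summable. Let
$$E=\sum_t(\mu_t^+-Y_t),\qquad D=\sum_t|X_t-\mu_t^+|.$$
Every term of $E$ is nonnegative. The map $x\mapsto x^+$ is 1-Lipschitz, so
$$D\le\tfrac12\sum_t|X_t-Y_t|\le\tfrac12(D+E).$$
Hence $D\le E$, and $\sum_t(X_t-Y_t)\ge E-D\ge0$. ∎

### A.2 From a network to a recurrence

Stelzer et al. (2021) simulate a network by one neuron with time-varying delayed feedback. Our coefficients cannot vary with time. We instead give each connection its own delay and suppress the resulting cross-talk.

**Lemma A.2.** *Let $W$ be a rational $N\times N$ matrix with zero diagonal and entries bounded in magnitude by an integer $B$. Let $y(0)$ be rational and $y(k+1)=(Wy(k))^+$. Suppose every $y(k)$ lies in $[0,1]^N$ and has at least three coordinates equal to 1.*

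*For rational $\beta\in(0,1)$, one can construct a recurrence (1) with $J=10\cdot4^N$ such that*
$$\sum_j|H_j|\le2\beta BJ,\qquad \sum_tX_t=\sum_{k\ge0}\beta^k\|y(k)\|_1.$$
*The coefficients $H_j$ do not depend on $y(0)$.*

*Proof.* Put $T=4^N$ and $P=8T$. Give neuron $g\in\{1,\dots,N\}$ the *position* $t_g=4^g$. Call the numbers $t_a-t_b$ with $a\ne b$ *differences*. Finite base-4 expansions with digits in $\{-1,0,1,2\}$ are unique, so the differences are distinct. Define
$$K(d)=\begin{cases}W_{ab}&\text{if }d=t_a-t_b,\ a\ne b,\\ 0&\text{if }d=0\text{ or }|d|>2T,\\ -2B&\text{otherwise.}\end{cases}$$
Set $H_j=\beta K(j-P)$, which gives the stated bound on $H$. Set $c_{t_g}=y_g(0)$, and let all other $c_t$ be zero.

We show by induction on time that $X_{kP+t_g}=\beta^ky_g(k)$ and that all other $X_t$ vanish. Split time into blocks $I_k=(kP-4T,\,kP+4T]$. A value at time $kP+t_g$ enters (1) only at times in $I_{k+1}$. The claim therefore holds on $I_0$. At time $(k+1)P+s\in I_{k+1}$, the expression inside (1) is
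$$\beta^{k+1}\sum_gK(s-t_g)\,y_g(k).\tag{2}$$

If $s=t_a$, then (2) equals $\beta^{k+1}(Wy(k))_a$, as required.

Suppose $s$ is not a position. Call $g$ *exceptional* if $s-t_g$ is a difference. If no neuron is exceptional, every term of (2) is nonpositive.

Otherwise, take an exceptional $g$ and write $s=t_g+t_a-t_b$. Here $b\ne a$, and $b\ne g$ because $s$ is not a position. Thus the expansion of $s$ has at most two positive digits, one of them at place $g$. By uniqueness of the expansion, at most two neurons are exceptional. They contribute at most $2B$ to the sum in (2).

Moreover, $-T<s<2T$, so every other neuron $g'$ has $K(s-t_{g'})=-2B$. At least one such neuron has value 1. Hence (2) is nonpositive, and $X$ vanishes at this time. ∎

### A.3 From a program to a network

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and it halts when there is none. By Conway (1987), there is a program whose set of non-halting inputs is Π⁰₁-complete. Fix such a program.

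Simulating programs by recurrent networks goes back to Siegelmann and Sontag (1995). We need, in addition, exact control of the network's total activity.

**Lemma A.3.** *There are integers $N,B$ such that the following holds for every rational $\beta\in(0,1)$. One can compute a matrix $W$, a rational $\theta$, and, for each input $n_0$, a vector $y(0)$, satisfying the hypotheses of Lemma A.2. The sum $\sum_k\beta^k\|y(k)\|_1$ equals $\theta$ if the program runs forever on $n_0$. It is less than $\theta$ otherwise.*

*Proof.* Let $R$ be a common denominator of the fractions. For $n=Rq+r$ with $0\le r<R$, the applicable fraction depends only on $r$. Call $r$ *live* if there is one. The next integer is then $a_rq+b_r$, for nonnegative integers $a_r,b_r$. Put $\zeta=\beta^2$.

*A register machine.* The machine has a control value $r\in\{0,\dots,R-1\}$ and $d$ registers with values in $[0,1]$. The registers are $x$, $w$, and a pair $u_j,u'_j$ for each live $j$. A *phase for $n$* starts with
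$$r=0,\qquad x=2^{-n},\qquad w=\zeta^n,\qquad u_j=u'_j=1.$$
The machine begins with the phase for $n_0$. The register $x$ will always be zero or a power of $1/2$. Thus $Z=(2x-1)^+$ is 1 if $x=1$, and 0 otherwise. Each step is one of the following.

- If $Z=0$, double $x$, set $w=0$, and increment $r$ modulo $R$. If $r$ wraps around, multiply each $u_j$ by $2^{-a_j}$ and each $u'_j$ by $\zeta^{a_j}$.
- If $Z=1$ and $r$ is live, set $x=2^{-b_r}u_r$ and $w=\zeta^{b_r}u'_r$. Then reset $r$ to 0 and all $u_j,u'_j$ to 1.
- If $Z=1$ and $r$ is not live, set $x=0$ and $w=1$, and make the same resets.

Let $Z_i,w_i$ be the values at step $i$. Suppose a phase for $n=Rq+r$ starts at step $i$. It first has $Z=1$ at step $i+n$. The control value is then $r$, and $u_j=2^{-a_jq}$ and $u'_j=\zeta^{a_jq}$. If $r$ is live, the phase for $a_rq+b_r$ follows.

Within a phase, $w$ is nonzero only at the first step. The phase therefore contributes $\zeta^{i+n}-\zeta^i\zeta^n=0$ to the sum
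$$\Sigma=\sum_{i\ge0}\zeta^i(Z_i-w_i).$$
If the program runs forever, $\Sigma=0$. If it halts, the last phase is followed by a step with $w=1$, and $Z$ is 0 from then on. In that case $\Sigma<0$.

*The network.* There are two layers, active at alternate times. The inactive layer is zero. At time $2i$, the first layer holds the following values for step $i$:

- the $R$ indicators $[r=j]$;
- each register and its complement to 1;
- the value $Z$;
- one extra copy of $1-w$;
- three constants equal to 1.

These values sum to $d+5+Z_i-w_i$.

At time $2i+1$, the second layer holds three constants equal to 1. For each case $(j,z)\in\{0,\dots,R-1\}\times\{0,1\}$ and each of the $2d$ registers and complements $\rho$, it also holds
$$\big(\rho+[r=j]+[Z=z]-2\big)^+.$$
This equals $\rho$ in the case that applies, and 0 in all others. The second layer therefore sums to $d+3$.

Each layer is the positive part of a linear function of the other. Constants come from the constant neurons, and $[Z=z]$ is either $Z$ or $1-Z$. In the second layer, the indicator of a case is the sum of its neurons for $x$ and $1-x$. Each case has an affine update rule, so the next registers and control indicators are linear in the second layer. The next $Z$ is the positive part of a linear function of that layer.

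The resulting $W$ has zero diagonal. Its size does not depend on $\beta$, and its entries are fixed polynomials in $\beta$. They are therefore bounded by some $B$ independent of $\beta\in(0,1)$. Finally,
$$\sum_k\beta^k\|y(k)\|_1=\theta+\Sigma,\qquad\text{where}\quad \theta=\frac{d+5+\beta(d+3)}{1-\beta^2}.\qquad∎$$

### A.4 Completing the proof

*Hardness.* Take $N,B$ from Lemma A.3 and put $J=10\cdot4^N$. Then fix a rational $\beta\in(0,1)$ with
$$2\beta BJ\le\big(\gamma/(J+1)\big)^J.$$
Lemmas A.3, A.2 and A.1 give a game with $V=1$ if the program runs forever on $n_0$, and $V=0$ otherwise. Only the distribution after acceptance depends on $n_0$.

*Membership.* Consider any game, and let $\varepsilon_\ell=m\gamma^\ell/(1-\gamma)$. Let $C_\ell$ be the following statement about its $\ell$-stage truncation: some Markov leader policy has a deterministic Markov response that is $2\varepsilon_\ell$-optimal for the follower and gives the leader at least $\theta-\varepsilon_\ell$. Each $C_\ell$ is a sentence over the real field, so it is decidable.

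If $V\ge\theta$, truncating an optimal pair proves every $C_\ell$. Conversely, suppose every $C_\ell$ holds. Extend the witnesses arbitrarily to the infinite horizon. Their responses are $4\varepsilon_\ell$-optimal and give the leader at least $\theta-2\varepsilon_\ell$. By compactness and continuity, a limit point is a policy with an exact best response giving her at least $\theta$.

Thus $V\ge\theta$ if and only if every $C_\ell$ holds, which is a Π⁰₁ condition. ∎

## Appendix B: Proof of Theorem 4.2

The finite regime reduces to the stationary one by putting the stage into the state and adding an absorbing state with zero rewards. This preserves switching control.

In the hard instances of Appendices B–D, each state is reachable at only one stage, apart from final absorbing states with zero rewards. Markov and stationary policies then achieve the same values, so each reduction covers both regimes.

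*Membership.* For a vector $w$, a distribution $x\in\Delta(A_L)$ and a follower action $b$, put
$$Q_w(s,x,b)=\sum_ax_a\Big(r_F(s,a,b)+\gamma\sum_{s'}p(s,a,b,s')\,w(s')\Big).$$
A deterministic stationary response $\pi_F$ is optimal from every state if and only if some $w$ satisfies
$$w(s)=Q_w(s,\pi(s),\pi_F(s))\ge Q_w(s,\pi(s),b)\qquad\text{for all }s,b.\tag{3}$$
Existentially quantify $\pi$, $\pi_F$, $w$ and the leader's value vector. Condition (3), the leader's evaluation equations and the threshold form a polynomial-size existential formula.

**Lemma B.1.** *Let $\Phi$ be a finite set of rational polynomials in $p_1,\dots,p_n,q_1,\dots,q_n$, each affine in $p$ and affine in $q$. One can construct in polynomial time a two-stage single-move game with $|\Phi|+1$ options and the following properties. Its Markov policies are the pairs $(p,q)$ with $p\ge0$, $\sum_ip_i\le1$ and $q\in[0,1]^n$. A policy has value 1 if $\varphi(p,q)\le0$ for all $\varphi\in\Phi$, and value 0 otherwise.*

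*Proof.* At $s_0$, the leader plays $i\in\{0,\dots,n\}$ with probability $p_i$, where $p_0=1-\sum_{i\ge1}p_i$. The stage-1 states are $0,\dots,n$. In state $j\ge1$, she pays the follower 1 with probability $q_j$, and nothing otherwise. State 0 pays nothing.

The option *accept* gives the leader 1 and moves to $U$. There is one further option for each $\varphi\in\Phi$. Write
$$\varphi=\sum_{i=0}^np_i\Big(\alpha_i+\sum_{j=1}^n\alpha_{ij}q_j\Big).$$
Against leader action $i$, option $\varphi$ pays the follower $\gamma\eta\alpha_i$ and moves to $U+\eta\langle(\alpha_{ij})_j\rangle$. Here $\eta>0$ is small enough to make all transitions valid. All other rewards are zero.

The follower's return from option $\varphi$ exceeds that from accepting by $\gamma\eta\,\varphi(p,q)$. The claim follows. ∎

*Hardness.* The problem ETR-INV asks for $x\in[1/2,2]^n$ satisfying given equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$. It is ∃ℝ-complete (Abrahamsen, Adamaszek and Miltzow 2018).

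Substitute $x_i=2q_i$, and impose $q_i\ge1/4$ and $np_i=q_i$ for $1\le i\le n$. The condition $\sum_ip_i\le1$ is then automatic. The three kinds of equation become
$$2q_i=1,\qquad q_i+q_j=q_k,\qquad 4np_iq_j=1.$$
Write each equation as two inequalities and apply Lemma B.1. Then $V=1$ if the instance is solvable, and $V=0$ otherwise. ∎

## Appendix C: Proof of Theorem 4.3

*Short policies.* It suffices to treat the stationary regime. Rounding probabilities directly can destroy a best response, so we solve for the follower's values first. The argument uses the interpolation idea behind the line theorem of Dadashi et al. (2019).

Take an optimal $\pi$, a response $\pi_F$ attaining $v(\pi)$, and $w$ satisfying (3). Choose a power of two $h$ within a factor of two below
$$\frac{\varepsilon(1-\gamma)^2}{(m+1)|A_L|}.$$
For each state $s$, let $B_s$ be the intersection of $\Delta(A_L)$ with a cube of the $h$-grid containing $\pi(s)$. We build a linear system in new values $w'$ and some new distributions $\pi'(s)$.

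- Suppose the transition at $s$ does not depend on the leader's action. Then $Q_{w'}(s,\pi'(s),b)$ is jointly linear in $w'$ and $\pi'(s)$. Impose (3) at $s$ for these unknowns, together with $\pi'(s)\in B_s$.

- Otherwise, the transition at $s$ does not depend on the follower's action. The continuation terms then cancel in the comparisons between follower actions. These comparisons cut out a rational polytope $B'_s\subseteq B_s$ that contains $\pi(s)$ and does not depend on $w$. Let $x_s^-$ and $x_s^+$ be vertices of $B'_s$ that minimise and maximise $Q_w(s,\cdot,\pi_F(s))$. Impose
$$Q_{w'}(s,x_s^-,\pi_F(s))\le w'(s)\le Q_{w'}(s,x_s^+,\pi_F(s)).$$

The vertices have polynomial bit length, so the system does too. It is satisfied by $(w,\pi)$. Hence it has a rational solution of polynomial bit length.

At each state of the second kind, choose $\pi'(s)$ on the segment between $x_s^-$ and $x_s^+$ so that $Q_{w'}(s,\pi'(s),\pi_F(s))=w'(s)$. This is one linear equation, so the bit length stays polynomial. Since $\pi'(s)\in B'_s$, condition (3) now holds at every state. Thus $\pi_F$ is an exact best response to $\pi'$.

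At each state, $\|\pi(s)-\pi'(s)\|_1\le|A_L|h$. The leader's action values against $\pi_F$ are bounded by $m/(1-\gamma)$. Subtracting her evaluation equations for the two policies shows that her return changes by at most
$$\frac{m|A_L|h}{(1-\gamma)^2}\le\varepsilon.$$

*Membership in NP.* Use this construction with error $\varepsilon/2$. Guess $\pi'$ and $\pi_F$, evaluate both players by solving linear systems, and check (3). Accept if the leader's return exceeds $\theta-\varepsilon$.

*Hardness.* Let $\Lambda$ be the Laplacian of an $n$-vertex graph. We decide whether the graph has a cut of size at least $K$.

At each of $n$ stage-2 states $j$, the leader pays the follower $+1$ or $-1$, with mean $y_j$. Let $U$ be uniform on these states. At each of $n$ stage-1 states $i$, she chooses a sign with mean $x_i$, and play moves to $U\pm\eta\Lambda_i$ accordingly. The rows $\Lambda_i$ sum to zero, so this is valid for small $\eta>0$.

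Accepting gives the leader 1 and leads to a uniformly random state $i$. Refusing pays the follower $4K\gamma^2\eta/n$ and leads to an extra stage-1 state that moves to $U$. All other rewards are zero. The follower's gain from accepting is
$$\frac{\gamma^2\eta}{n}\,\big(x^\top\Lambda y-4K\big).$$

Since $\Lambda$ is positive semidefinite, $2x^\top\Lambda y\le x^\top\Lambda x+y^\top\Lambda y$. The maximum of $x^\top\Lambda y$ over $x,y\in[-1,1]^n$ is therefore attained with $x=y\in\{-1,1\}^n$. It equals four times the maximum cut. So $V=1$ if a cut of size at least $K$ exists, and $V=0$ otherwise. ∎

## Appendix D: Proof of Theorem 4.4

Membership follows from Appendix B. For hardness, take an ETR-INV instance and substitute $x_i=(1+3q_i)/2$. Let $\Psi(q)$ be minus the sum of the squared residuals of its equations. Then $\Psi$ has degree at most four, and the instance is solvable if and only if $\Psi(q)\ge0$ for some $q\in[0,1]^n$.

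For a word $\sigma\in\{0,\dots,n\}^4$, let $q^\sigma=\prod_{d:\sigma_d\ne0}q_{\sigma_d}$. Write $\Psi=\sum_\sigma\psi_\sigma q^\sigma$.

*States after the first stage.* These are pairs $(\tau,c)$, where $\tau$ is a word of length at most four over $\{0,\dots,n\}$, and $c\in\{-1,0,1\}$ is a prize.

- State $(0\tau,c)$ moves to $(\tau,c)$.
- At $(i\tau,c)$ with $i\ge1$, the leader either *pays* or *passes*. Paying gives the follower 1 and moves to $(\tau,c)$. Passing moves to $(\tau,0)$.
- On the transition into $(\emptyset,c)$, the leader receives $c$ and the game ends.

The stage-1 states are those whose words have length four. Let $U$ be uniform on them, with $(0000,0)$ as the distinguished state. Both players have value zero there.

*Linear tests.* Fix a policy, and let $F$ be the follower's value at each state. Let $q_i$ be the probability of paying at $(i,0)$, and put $q_0=0$. Then $F(000i,0)=\gamma^3q_i$. Call the policy *consistent* if it pays with probability $q_i$ at every state whose word begins with $i\ge1$.

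We claim that consistency is equivalent to the linear equations
$$F(\sigma,c)-\sum_{d=1}^4\gamma^{d-4}F(000\sigma_d,0)=0\qquad\text{for all stage-1 states }(\sigma,c).\tag{4}$$
A consistent policy has $F(\sigma,c)=\sum_d\gamma^{d-1}q_{\sigma_d}$, which is (4).

Conversely, pad a word $\tau$ on the left with zeros. Equation (4) gives $F(\tau,c)=\sum_d\gamma^{d-1}q_{\tau_d}$ for every prize $c$. The two successors of $(i\tau,c)$ therefore have the same follower value. The probability of paying there is $F(i\tau,c)-\gamma F(\tau,c)=q_i$. This proves the claim.

*The first stage.* Let $z=\sum_\sigma\psi_\sigma e_{(\sigma,1)}$, and choose a sufficiently small $\eta>0$. The option *accept* moves to $U+\eta\langle z\rangle$. For each equation in (4), with coefficient vector $g$, there are two *test* options. They move to $U+\eta\langle z\pm g\rangle$ and cost the leader 2. There are no other rewards at $s_0$. The game has polynomial size.

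The follower's gain from a test, relative to accepting, is $\pm\gamma\eta\,g\cdot F$. Accepting is thus a best response exactly when the policy is consistent. Under any test, the leader's return is negative.

Under a consistent policy, her value at the stage-1 state $(\sigma,c)$ is $\gamma^3cq^\sigma$. This averages to zero under $U$, because the prizes are symmetric. Her return from acceptance is therefore $\gamma^4\eta\,\Psi(q)$.

Every $q\in[0,1]^n$ arises from a consistent policy. Hence $V\ge0$ if and only if the ETR-INV instance is solvable. ∎
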